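# The Optimal Trade-off between Stability and Discriminability in Space-Time Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how discriminative a representation of time-varying graph signals can be when it is stable to additive noise and time warping. Discriminability is measured by the *margin*, the least distance between the features of two $n$-sample signals that are far from being warped copies of each other. On every fixed graph, the best margin among all stable maps into Hilbert space is
$$\exp\big(-\Theta(\sqrt{\log n\,\log\log n})\big).$$
Thus no architecture escapes the trade-off between stability and discriminability. A causal convolutional network with integral Lipschitz filters attains this order. We also determine the role of depth. With a fixed number $L\ge4$ of layers, the best margin per unit of integral Lipschitz constant is $n^{-\Theta(1/L)}$. The upper bound holds at any width, even for networks trained on a single pair of signals. Depth of order $\sqrt{\log n/\log\log n}$ is necessary and sufficient for these networks to reach the optimal order.

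## 1 Introduction

A standard explanation for the success of convolutional architectures runs as follows. A linear filter that tolerates deformations of its domain must be flat at high frequencies, so it loses the information stored there. A nonlinearity moves that information to low frequencies, where the next stable filter can read it. Mallat (2012) developed this argument for scattering transforms, and Gama et al. (2020) carried it to graph neural networks (GNNs). Hadou et al. (2022) invoke it to explain why space-time graph neural networks (ST-GNNs) outperform space-time graph filters.

These works state theorems about stability and support discriminability mainly by the demodulation argument. Stability alone is easy to obtain, since a constant map has it. Injectivity is also insufficient, since features that differ by a tiny amount cannot be distinguished once the input is perturbed. This leads to the question behind the present paper. *How far apart can a stable representation keep signals that are not deformations of each other, and do deep convolutional networks reach that limit?*

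We give three answers.

1. **A limit at each depth.** One fixed pair of signals defeats every $L$-layer ST-GNN unless its integral Lipschitz constant is at least about $n^{1/(4L)}$ (Theorem 1).
2. **A limit for all architectures.** Every stable representation, convolutional or not, has margin at most $\exp(-c\sqrt{\log n\log\log n})$ (Theorem 2).
3. **A matching construction.** Explicit convolutional networks attain both limits, up to the constants in the exponents (Theorem 3).

Depth therefore reduces the cost of stability from a power of $n$ to a subpolynomial factor, and no design can remove that factor.

Section 2 discusses earlier work. Section 3 defines the networks, Section 4 states the results, and Section 5 concludes. All proofs are in the appendices.

**Notation.** We write $[k]=\{1,\dots,k\}$ and $\mathbb T=\mathbb R/\mathbb Z$. The distance from $u$ to the nearest integer is $\|u\|_{\mathbb T}$. The positive constants $c,A$ may change between occurrences and depend at most on the threshold $\delta$ of Definition 4.

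## 2 Related Work

**Stability.** Mallat (2012) proved that scattering is stable to $C^2$ deformations. Nicola and Trapasso (2023) lowered the required regularity, and Getter and Trapasso (2026) studied wave-packet filter banks. Bietti and Mairal (2019) analyzed convolutional kernel networks. Integral Lipschitz filters appear in Gama et al. (2020) for graphs and in Hadou et al. (2022) for space-time signals.

**Discriminability.** Pfrommer et al. (2021) compare a single-layer GNN with its filter bank. Bietti and Mairal (2019) prove signal recovery results, without a uniform margin modulo deformations. Mallat and Waldspurger (2015) show that a wavelet modulus can be invertible while its inverse is not uniformly continuous. Cahill et al. (2024) study bi-Lipschitz invariants of groups of isometries. We know of no earlier result that determines the best margin under deformation stability or its dependence on depth.

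**Metric embeddings.** The closest techniques concern edit distance on strings. Ostrovsky and Rabani (2007) embed it into $\ell_1$ with distortion $\exp(O(\sqrt{\log n\log\log n}))$ by recursively hashing sets of overlapping substrings. Theorem 3 realizes this idea for arbitrary real signals, with integral Lipschitz filters and a linear dependence on the size of the warp. It uses a homogeneous kernel of the kind studied by Bietti and Mairal (2019), written with positive Gaussian features as in Choromanski et al. (2021).

Fourier lower bounds for edit distance go back to Khot and Naor (2006) and Krauthgamer and Rabani (2009). We also recall an announcement (OpenAI, 2026), which we could not consult, that the Ostrovsky–Rabani order is optimal. The idea of using hierarchical words with prime periods in Theorem 2 comes from that recollection. We use no statement from it and claim no new result on edit distance. Proposition 1 combines the code quotients of Khot and Naor with the gadgets of Cai et al. (1992).

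## 3 Space-Time Graph Neural Networks

### 3.1 Signals and Filters

Let $\mathbf S\in\mathbb R^{N\times N}$ be a symmetric graph shift operator. Its automorphism group $\Gamma$ consists of the permutation matrices that commute with $\mathbf S$. A time-varying graph signal is an element of $L^2(\mathbb R;\mathbb R^N)$. We write $\mathcal X_n$ for the unit-norm signals supported in $[0,n)$ that are constant on each interval $[t,t+1)$, $t\in\mathbb Z$.

At a given time, the features of all nodes form a vector in a separable real Hilbert space. This convention allows any width.

**Definition 1 (Integral Lipschitz Filter Banks).** A time-invariant linear map $\mathbf H:L^2(\mathbb R;\mathbb H)\to L^2(\mathbb R;\mathbb H')$ is a filter bank with constant $C$ if its operator-valued frequency response is continuously differentiable for $\omega\ne0$ and satisfies
$$\|\tilde{\mathbf H}(\omega)\|\le1,\qquad |\omega|\,\|\tilde{\mathbf H}'(\omega)\|\le C. \tag{1}$$

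The filters of Hadou et al. (2022) have response $\tilde h(\mathbf S+\mathrm i\omega\mathbf I)$. Their condition $|\lambda+\mathrm i\omega|\,|\tilde h'(\lambda+\mathrm i\omega)|\le C$, together with their unit-norm assumption, implies (1).

### 3.2 Networks

**Definition 2 ($(L,C)$-Networks).** An $(L,C)$-network is a map $\Phi(x)=\rho(X_L)$, where
$$X_0=x,\qquad X_\ell(t)=\sigma_\ell\big((\mathbf H_\ell X_{\ell-1})(t)\big),\quad \ell=1,\dots,L,$$
and

- (A1) each $\mathbf H_\ell$ is a filter bank with constant $C$;
- (A2) each $\sigma_\ell$ is a 1-Lipschitz map between feature spaces, with $\sigma_\ell(0)=0$;
- (A3) the readout $\rho$ is a 1-Lipschitz map from $L^2$ into a Hilbert space and is invariant under measure-preserving rearrangements of time.

**Remark 1.** A typical readout returns the $L^2$ norm of each feature. Some pooling over time is needed for the question to have content, since the identity map commutes with all warps and loses nothing. Definition 2 includes ST-GNNs followed by such a readout. It also permits centralized filters and nonlinearities.

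## 4 Stability and Discriminability

### 4.1 Perturbation Model

A *warp* is an increasing bi-Lipschitz bijection $\varphi$ of $\mathbb R$. Its size and its unitary action are
$$|\varphi|=\|\log\varphi'\|_\infty,\qquad U_\varphi x=\sqrt{\varphi'}\,(x\circ\varphi).$$
Translations have size zero. For small warps, omitting the factor $\sqrt{\varphi'}$ changes the signal by $O(|\varphi|)\|x\|$.

**Definition 3 (Stable Representations).** A map $\Phi$ from $L^2(\mathbb R;\mathbb R^N)$ into a Hilbert space is *stable* if, for all signals $x,y$, warps $\varphi$ and $\mathbf P\in\Gamma$,
$$\|\Phi(x)-\Phi(y)\|\le\|x-y\|,\qquad \|\Phi(\mathbf PU_\varphi x)-\Phi(x)\|\le|\varphi|\,\|x\|. \tag{2}$$

These are Mallat's requirements in the scale-free form discussed by Nicola and Trapasso (2023), together with invariance to relabelings that preserve the graph. A map satisfying (2) with larger constants becomes stable after rescaling.

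### 4.2 Distance Modulo Warping

For unit-norm signals, put
$$d(x,y)=\inf_{\mathbf P\in\Gamma,\ \varphi}\big(\|x-\mathbf PU_\varphi y\|+|\varphi|\big).$$

**Definition 4 (Margin).** Fix $\delta\in(0,1/2]$. The margin of a map $\Phi$ and the optimal margin of the graph are
$$\gamma_n(\Phi)=\inf_{\substack{x,y\in\mathcal X_n\\ d(x,y)\ge\delta}}\|\Phi(x)-\Phi(y)\|,\qquad \gamma_n^*(\mathbf S)=\sup_{\Phi\text{ stable}}\gamma_n(\Phi).$$

The distance $d$ identifies the pairs that stability permits us to separate. Every stable map obeys $\|\Phi(x)-\Phi(y)\|\le d(x,y)$. Conversely, the matched detector
$$z\longmapsto\sup_{\mathbf P,\varphi}e^{-|\varphi|}\langle x,\mathbf PU_\varphi z\rangle \tag{3}$$
is stable. It equals $1$ at $x$ and is at most $1-\delta^2/8$ at every unit-norm $y$ with $d(x,y)\ge\delta$.

### 4.3 Limits of Networks of a Given Depth

**Theorem 1 (Depth Limit).** For every graph and all $n,L\ge1$, there are $x,y\in\mathcal X_n$ with $d(x,y)\ge1/2$ such that every $(L,C)$-network satisfies
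$$\|\Phi(x)-\Phi(y)\|\le(1+C)\,(2L)^A\,n^{-1/(4L)}.$$

The pair is chosen before the network, so training on it does not help. Neither does width or the choice of nonlinearity. Yet the stable detector (3) separates the same pair by a constant.

The stability bound of Hadou et al. (2022) is proportional to $LC$. By Theorem 1, networks can separate each far pair by a constant only if $L(1+C)\ge c\log n/\log\log n$.

### 4.4 Limits of Arbitrary Representations

Theorem 1 leaves open the possibility that deeper networks, or another architecture, have a constant margin. The next result excludes it.

**Theorem 2 (Universal Limit).** For every graph, every $n\ge A$ and every stable representation $\Phi$, there are $x,y\in\mathcal X_n$ with $d(x,y)\ge1/2$ and
$$\|\Phi(x)-\Phi(y)\|\le\exp\big(-c\sqrt{\log n\log\log n}\big).$$

The loss exceeds every power of $\log n$. It occurs on a single node and without perturbing the graph, so it persists under any additional requirement of graph stability.

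### 4.5 Optimal Networks

**Theorem 3 (Achievability).** For every graph and $4\le L\le\log n$, there are $C\ge1$ and an $(L,C)$-network $\Phi$, with causal filters of finite duration, such that $\Phi/(LC)$ is stable and
$$\gamma_n\Big(\frac{\Phi}{LC}\Big)\ge\frac{n^{-13/L}\,(\log n)^{-AL}}{\sqrt{\log(e|\Gamma|)}}.$$

For fixed $L\ge4$ and a fixed graph, Theorems 1 and 3 place the best value of $\gamma_n(\Phi)/(1+C)$ between $n^{-13/L-o(1)}$ and $n^{-1/(4L)+o(1)}$. Taking $L$ of order $\sqrt{\log n/\log\log n}$ in Theorem 3 and combining it with Theorem 2 gives our main conclusion.

**Corollary 1 (Optimal Trade-off).** For every graph and every $n\ge A$,
$$\frac{\exp\big(-A\sqrt{\log n\log\log n}\big)}{\sqrt{\log(e|\Gamma|)}}\ \le\ \gamma_n^*(\mathbf S)\ \le\ \exp\big(-c\sqrt{\log n\log\log n}\big).$$

By Theorem 1, the ratio $\gamma_n(\Phi)/(1+C)$ reaches this order only when $L\ge c\sqrt{\log n/\log\log n}$. The graph enters the corollary only through its symmetries, and that factor is also needed in the worst case.

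**Proposition 1 (Graph Factor).** For infinitely many $N$, there is a weighted graph of bounded degree with $|\Gamma|\le2^N$ and $\gamma_n^*(\mathbf S)\le A/\sqrt N$ for all $n$.

## 5 Conclusions

Nonlinearities weaken the conflict between stability and discriminability but do not remove it. At fixed depth $L$, the conflict costs a factor $n^{\Theta(1/L)}$. Over all architectures it costs $\exp(\Theta(\sqrt{\log n\log\log n}))$, and deep convolutional networks achieve this order.

We have not determined the constants in the exponents. The time and graph factors in Corollary 1 are shown to be necessary separately, not as a product. Our optimal networks have infinite width, and their nonlinearities combine the features of all nodes. Efficient decentralized networks with the same margin remain to be found.

## References

- A. Bietti and J. Mairal. Group invariance, stability to deformations, and complexity of deep convolutional representations. *JMLR*, 2019.
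- J. Cahill, J. Iverson and D. Mixon. Towards a bilipschitz invariant theory. *Appl. Comput. Harmon. Anal.*, 2024.
- J.-Y. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- K. Choromanski et al. Rethinking attention with Performers. *ICLR*, 2021.
- R. Gallager. *Low-Density Parity-Check Codes*. MIT Press, 1963.
- F. Gama, J. Bruna and A. Ribeiro. Stability properties of graph neural networks. *IEEE Trans. Signal Process.*, 2020.
- M. Getter and S. I. Trapasso. The stability landscape in wave-packet scattering: geometric rigidity and sharp Sobolev thresholds. arXiv:2607.21578, 2026.
- S. Hadou, C. Kanatsoulis and A. Ribeiro. Space-time graph neural networks. *ICLR*, 2022.
- S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.*, 2006.
- R. Krauthgamer and Y. Rabani. Improved lower bounds for embeddings into $L_1$. *SIAM J. Comput.*, 2009.
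- S. Mallat. Group invariant scattering. *Comm. Pure Appl. Math.*, 2012.
- S. Mallat and I. Waldspurger. Phase retrieval for the Cauchy wavelet transform. *J. Fourier Anal. Appl.*, 2015.
- F. Nicola and S. I. Trapasso. Stability of the scattering transform for deformations with minimal regularity. *J. Math. Pures Appl.*, 2023.
- OpenAI. Preprint on the $\ell_1$ distortion of edit distance, 2026. Cited from memory, for attribution only.
- R. Ostrovsky and Y. Rabani. Low distortion embeddings for edit distance. *J. ACM*, 2007.
- S. Pfrommer, F. Gama and A. Ribeiro. Discriminability of single-layer graph neural networks. *ICASSP*, 2021.

## Appendix A. Encoding Words as Signals

Write $\operatorname{lcs}(w,w')$ for the length of a longest common subsequence of two words. A *chain* is a set of index pairs that is totally ordered coordinatewise. A chain in $[a]\times[b]$ has fewer than $a+b$ elements. We also use the Chernoff bound: a sum of independent indicators with mean at most $\mu$ reaches $t\ge\mu$ with probability at most $(e\mu/t)^t$.

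**Lemma 1.** For every finite alphabet $\Sigma$ with $|\Sigma|\ge2$, there are an integer $B\le|\Sigma|^A$ and signals $\psi_\alpha\in\mathcal X_B$, $\alpha\in\Sigma$, with the following property. For $w\in\Sigma^M$, set
$$x_w=M^{-1/2}\sum_{i=1}^M\psi_{w_i}\big(\cdot-(i-1)B\big)\in\mathcal X_{MB}.$$
If $w,w'\in\Sigma^M$ and $\operatorname{lcs}(w,w')\le M/10$, then $d(x_w,x_{w'})\ge1/2$.

*Proof.* We construct scalar signals and multiply them by $\mathbf 1/\sqrt N$, which every permutation fixes.

Let $D=\lceil20\log|\Sigma|\rceil$. Assign to each letter $\alpha$ an independent uniform codeword $(\alpha_0,\dots,\alpha_{D-1})\in\{0,\dots,99\}^D$. Two codewords agree in at least $D/10$ places with probability at most $(e/10)^{D/10}\le|\Sigma|^{-2}$. Fix an assignment in which no two do.

Let $p_a=1000^{-a/2}1_{[0,1000^a)}$. The signal $\psi_\alpha$ consists of $D$ slots of length $1000^{100D}$, and slot $j$ contains $D^{-1/2}p_{100j+\alpha_j}$. Its total length $B$ is at most $|\Sigma|^A$.

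It suffices to consider $|\varphi|<1/2$, so that $1/2<\varphi'<2$. If $a\ne a'$, the $L^1$–$L^\infty$ bound, applied to $U_\varphi$ or its adjoint, gives
$$\langle p_a,U_\varphi p_{a'}\rangle\le\sqrt{2/1000}<1/20.$$
The same holds for translates. The pairs of slots that overlap under $\varphi$ form a chain. Hence any translates of two distinct letters have warped correlation at most $1/10+2/20=1/5$.

The overlapping pairs of letters of $w,w'$ also form a chain, of size less than $2M$. Each position of either word occurs in at most three pairs. Taking every third pair among those with equal letters gives a common subsequence, so there are at most $3M/10$ such pairs. Therefore
$$\langle x_w,U_\varphi x_{w'}\rangle\le\tfrac25+\tfrac3{10}<\tfrac78,$$
and $\|x_w-U_\varphi x_{w'}\|>1/2$. ∎

## Appendix B. Proof of Theorem 1

We build two signals that differ only in the order of their largest blocks. We then show that each layer can read only one more level of the block structure.

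### B.1 The Signals

Let $q=(320L)^2$ and let $m\ge320L$ be an integer. Two independent uniform permutations of $[q]$ have a common subsequence of length $s=4\sqrt q$ with probability at most
$$\binom qs\big/s!\le(e^2/16)^s<q^{-2}.$$
We can therefore fix permutations $\pi_1,\dots,\pi_q$ with pairwise lcs at most $4\sqrt q$.

The level-0 *block* of type $b\in[q]$ is the letter $b$. The level-$i$ *period* of type $b$ concatenates the level-$(i-1)$ blocks of types $\pi_b(1),\dots,\pi_b(q)$. The level-$i$ block of type $b$ repeats this period $m$ times. Blocks have length $M_i=(qm)^i$, and periods have length $T_i=qM_{i-1}$.

Let $w,w'$ repeat the level-$(L+1)$ periods of types 1 and 2, respectively, $m^L$ times. Put $x=x_w$ and $y=x_{w'}$. These signals have length $n'=Bq^{L+1}m^{2L}$.

Set $\lambda_i=4i(q^{-1/2}+m^{-1})$, so that $\lambda_{L+1}\le1/20$. We claim that, for $i\le L+1$, repetitions of two distinct level-$i$ periods with total length $\nu$ have lcs at most $\lambda_i\nu$. Completing partial periods then gives the bound $\lambda_i\nu+4T_i$ for contiguous subwords of such repetitions with total length $\nu$.

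To prove the claim by induction, fix a common subsequence and consider the pairs of level-$(i-1)$ blocks that it visits.

- It visits at most $\nu/T_i$ pairs of periods. In each it visits at most $4\sqrt q$ pairs of blocks of equal type. These contribute at most $4\nu/\sqrt q$ letters.
- It visits at most $\nu/M_{i-1}$ pairs of blocks of unequal type. Different pairs use disjoint contiguous subwords. They contribute nothing when $i=1$, and otherwise at most $\lambda_{i-1}\nu+4T_{i-1}\nu/M_{i-1}=(\lambda_{i-1}+4/m)\nu$.

This proves the claim. Thus $\operatorname{lcs}(w,w')\le|w|/10$, and Lemma 1 gives $d(x,y)\ge1/2$.

### B.2 One Layer Reads One Level

Extend the block structures of $x$ and $y$ periodically to $\mathbb R$. For $0\le\ell\le L$, an *$\ell$-zone* is an interval $[jn'/m^\ell,(j+1)n'/m^\ell)$, $j\in\mathbb Z$. Each zone is a union of level-$(L+1)$ periods.

Consider pairs $(X,Y)$ of square-integrable feature signals, with $X$ carrying the block structure of $x$ and $Y$ that of $y$. Let $\mathcal V_\ell$ consist of the pairs whose waveform on a level-$\ell$ block depends only on the block's type and $\ell$-zone, by the same rule for $X$ and $Y$. For each feature space, this is a closed subspace. The nonlinearities preserve membership in $\mathcal V_\ell$, and $(x,y)\in\mathcal V_0$.

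**Lemma 2.** Let $1\le\ell\le L$ and $(X,Y)\in\mathcal V_{\ell-1}$. If $\mathbf H$ satisfies (1), then
$$\operatorname{dist}\big((\mathbf HX,\mathbf HY),\mathcal V_\ell\big)\le A(1+C)m^{-1/2}\|(X,Y)\|.$$

*Proof.* Let $T=BT_\ell$. Let $\bar X,\bar Y$ be the averages of $X,Y$ on the intervals $[jT,(j+1)T)$. Each such interval contains every level-$(\ell-1)$ type exactly once. Hence $\bar X=\bar Y$, and this signal is constant on $(\ell-1)$-zones.

*The averaged part.* If these zones have length $\Delta$, then
$$\|\bar X(\cdot+s)-\bar X\|^2\le4|s|\Delta^{-1}\|X\|^2.$$
The same bound holds for $\mathbf H\bar X$, since $\mathbf H$ is a time-invariant contraction. Any signal $V$ is within $\sup_{|s|\le\Delta'}\|V(\cdot+s)-V\|$ of its averages on a grid of mesh $\Delta'$. Taking $\Delta'=\Delta/m$ shows that $\mathbf H\bar X=\mathbf H\bar Y$ is within $2m^{-1/2}\|X\|$ of a signal constant on $\ell$-zones.

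*The remainder.* Put $Z=X-\bar X$ and $Z_j=Z(\cdot+jT)|_{[0,T)}$. Each $Z_j$ has mean zero. The sequence is constant on runs of length $m$, so
$$\sum_j\|Z_{j+1}-Z_j\|^2\le4\|Z\|^2/m. \tag{4}$$

Take the Fourier series $\hat Z_\theta=\sum_jZ_je^{-\mathrm ij\theta}$, $|\theta|\le\pi$. In this representation, $\mathbf H$ acts as $E_\theta D_\theta E_\theta^{-1}$. Here $E_\theta$ multiplies by $e^{\mathrm i\theta t/T}$, and $D_\theta$ multiplies the $k$th Fourier coefficient on $[0,T)$ by $\tilde{\mathbf H}((2\pi k+\theta)/T)$. We define $D_0$ to vanish on constants.

We have $\|E_\theta-I\|\le|\theta|$. A mean-zero $v$ involves only $k\ne0$, so (1) gives $\|(D_\theta-D_0)v\|\le C|\theta|\|v\|$. Consequently,
$$\|(E_\theta D_\theta E_\theta^{-1}-D_0)\hat Z_\theta\|\le(2+C)|\theta|\,\|\hat Z_\theta\|.$$
Since $|\theta|\le\frac\pi2|e^{\mathrm i\theta}-1|$, Parseval's identity and (4) show that $\mathbf HZ$ is within $\pi(2+C)m^{-1/2}\|Z\|$ of the signal with pieces $D_0Z_j$. These pieces depend only on the zone and the type of the level-$\ell$ block. The same rule applies to $Y-\bar Y$. Adding the two parts proves the lemma. ∎

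Let $(X_\ell,Y_\ell)$ be the layer outputs on $x,y$. This pair has norm at most $\sqrt2$. At each layer, apply Lemma 2 to the orthogonal projection of the input pair onto $\mathcal V_{\ell-1}$. Since layers are nonexpansive,
$$\operatorname{dist}\big((X_L,Y_L),\mathcal V_L\big)\le AL(1+C)m^{-1/2}.$$
The two members of a pair in $\mathcal V_L$ differ by a permutation of the blocks within each level-$(L+1)$ period. They have the same readout by (A3). Hence
$$\|\Phi(x)-\Phi(y)\|\le AL(1+C)m^{-1/2}.$$

Choose $m=\lfloor(n/(Bq^{L+1}))^{1/(2L)}\rfloor$ and note that $(Bq^{L+1})^{1/(2L)}\le(2L)^A$. If $m\ge320L$, the theorem follows. Otherwise $n^{1/(4L)}\le(2L)^A$. After enlarging $A$, the claimed bound is then at least 2, and it holds for $x=-y=1_{[0,1)}\mathbf 1/\sqrt N$. ∎

## Appendix C. Proof of Theorem 2

We parameterize signals by a torus so that antipodal parameters give far signals. Stability then forces every Fourier mode that could separate them to carry little energy.

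### C.1 The Signals

Let $h$ be a sufficiently large integer, and put
$$k=h^4,\qquad q=1000h,\qquad Q=h^h,\qquad m=h^{34h}.$$
By the prime number theorem, there are distinct primes $p_1,\dots,p_k$ in $(h^2,h^5]$. All are coprime to $Q$.

**Lemma 3.** There are integers $c_r$ such that the steps $\theta_r=1/Q+c_r/p_r$ satisfy
$$\#\{r:\|u+s\theta_r\|_{\mathbb T}<1/q\}\le\frac{k}{20h}$$
for every $u\in\mathbb T$ and every integer $s$ with $0<|s|<m$.

*Proof.* Choose the $c_r$ independently and uniformly modulo $p_r$. Fix $s$. At most $\log_2m\le k/(40h)$ of the primes divide $s$. For each other prime, $sc_r/p_r$ is uniform on the multiples of $1/p_r$ in $\mathbb T$. It falls in a given arc $[a/q,(a+3)/q)$ with probability at most $3/q+1/p_r\le4/q$.

The probability that at least $k/(40h)$ of these points fall in that arc is at most $(0.16e)^{k/(40h)}\le2^{-h^3/40}$. There are fewer than $2mq$ pairs $(s,a)$, so some choice avoids all these events. Finally, the condition in the lemma places $sc_r/p_r$ in an arc of length $2/q$ that does not depend on $r$. That arc lies in one of the arcs just considered. ∎

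Take the complete $k$-ary tree of height $h$, with root $o$ and leaf set $\mathcal L$. The children of $v$ are $v1,\dots,vk$. For $g\in\mathbb T^{\mathcal L}$ and $u\in\mathbb T$, define words over $\Sigma=\mathcal L\times\{0,\dots,q-1\}$ by
$$W_v(u)=\big(v,\lfloor q\{g_v+u\}\rfloor\big)\quad\text{at a leaf},$$
$$W_v(u)=\prod_{j=0}^{m-1}\prod_{r=1}^kW_{vr}(u+j\theta_r)\quad\text{otherwise}.$$
Products denote concatenation, and braces denote fractional part. We call the inner product of words *block $j$*.

Let $x(g)$ encode $W_o(0)$ as in Lemma 1. Its length $n_h=B(mk)^h$ satisfies $\log n_h\le35h^2\log h$ for large $h$.

**Lemma 4.** For every $g$, we have $d\big(x(g),x(g+\frac12\mathbf 1)\big)\ge1/2$.

*Proof.* Put $M_i=(mk)^i$. We show that if $v$ has height $i$ and $\|u-u'\|_{\mathbb T}\ge1/q$, then
$$\operatorname{lcs}\big(W_v(u),W_v(u')\big)\le\frac{i}{10h}M_i.$$
At a leaf the two letters differ, so this holds for $i=0$.

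For $i\ge1$, number the child words on each side from 1 to $mk$. A common subsequence visits a chain of pairs of child words. Distinct children use disjoint alphabets, so the two indices in each pair are congruent modulo $k$. Their sum therefore increases by at least 2 between successive pairs. Thus there are at most $mk$ pairs.

The subsequence visits fewer than $2m$ pairs $(j,j')$ of blocks. In each, at most $k/(20h)$ values of $r$ satisfy $\|u-u'+(j-j')\theta_r\|_{\mathbb T}<1/q$. This follows from Lemma 3 if $j\ne j'$, and there are no such values if $j=j'$. The induction hypothesis applies to all other pairs of child words. The length of the subsequence is thus at most
$$mk\,\frac{i-1}{10h}M_{i-1}+2m\,\frac{k}{20h}M_{i-1}=\frac{i}{10h}M_i.$$
Since $x(g+\frac12\mathbf 1)$ encodes $W_o(1/2)$, Lemma 1 completes the proof. ∎

For an internal vertex $v$, let $\tau_v\in\mathbb T^{\mathcal L}$ equal $\theta_r$ on the leaves of the subtree rooted at $vr$, for each $r$, and zero elsewhere.

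**Lemma 5.** For all $g$ and all internal $v$, we have $d\big(x(g+\tau_v),x(g)\big)\le5m^{-1/4}$.

*Proof.* In each occurrence of a word $W_v(u)$, adding $\tau_v$ replaces block $j$ by block $j+1$. Nothing else changes.

Measure time in blocks, so that an occurrence is $[0,m]$. Let $\varphi(t)-t$ vanish at its endpoints, equal 1 on $[\sqrt m,m-\sqrt m]$, and be linear on the two remaining ramps. Outside the occurrences, let $\varphi(t)=t$. Then $|\varphi|\le2m^{-1/2}$.

The unit-norm signals $U_\varphi x(g)$ and $x(g+\tau_v)$ agree off the ramps. The second has energy at most $2m^{-1/2}$ on the ramps, and therefore so does the first. Their distance is at most $2\sqrt2\,m^{-1/4}$. ∎

### C.2 Fourier Analysis

Let $f(g)=\Phi(x(g))$. For $\chi\in\mathbb Z^{\mathcal L}$, let $\mu_\chi$ be the squared norm of the corresponding Fourier coefficient of $f$. For uniform $g$,
$$\mathbb E\|f(g+a)-f(g)\|^2=\sum_\chi\mu_\chi\,|e^{2\pi\mathrm i\chi\cdot a}-1|^2. \tag{5}$$
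Write $\chi(v)$ for the sum of $\chi$ over the leaves of the subtree rooted at $v$.

*High frequencies.* Let $a$ have independent centered Gaussian coordinates of variance $1/Q$. Adding $a$ changes each letter with probability at most $qQ^{-1/2}$. By nonexpansiveness, the average of (5) over $a$ is at most $4qQ^{-1/2}$.

The averaged multiplier is $2(1-e^{-2\pi^2\|\chi\|_2^2/Q})$. Since $\|\chi\|_2^2\ge\|\chi\|_1$ for integer vectors,
$$\sum_{\|\chi\|_1\ge Q}\mu_\chi\le4q\,h^{-h/2}. \tag{6}$$

*Low frequencies.* Suppose $\|\chi\|_1<Q$ and $\chi(o)\ne0$. Some internal vertex $v$ with $\chi(v)\ne0$ has fewer than $h$ children with nonzero sum. Otherwise at least $h^h=Q$ leaves would be nonzero.

Let $p\le h^{5h}$ be the product of the primes attached to those children. We have
$$\chi\cdot\tau_v=\frac{\chi(v)}Q+\sum_r\frac{\chi(vr)c_r}{p_r}.$$
Multiplying by $p$ gives $p\chi(v)/Q$ modulo 1. This is nonzero because $\gcd(p,Q)=1$ and $0<|\chi(v)|<Q$. Thus $\chi\cdot\tau_v$ is a noninteger rational with denominator at most $pQ\le h^{6h}$, and
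$$|e^{2\pi\mathrm i\chi\cdot\tau_v}-1|\ge4h^{-6h}.$$
Sum (5), with $a=\tau_v$, over the at most $h^{4h}$ internal vertices. Stability and Lemma 5 give
$$\sum_{\|\chi\|_1<Q,\ \chi(o)\ne0}\mu_\chi\le\frac{h^{12h}}{16}\cdot h^{4h}\cdot25m^{-1/2}\le2h^{-h}. \tag{7}$$

Now take $a=\frac12\mathbf 1$ in (5). Modes with $\chi(o)=0$ contribute nothing. By (6) and (7), for large $h$,
$$\mathbb E\|f(g+\tfrac12\mathbf 1)-f(g)\|^2\le16q\,h^{-h/2}+8h^{-h}\le h^{-2h/5}.$$
Some pair from Lemma 4 therefore has feature distance at most $h^{-h/5}$. Choose the largest $h$ with $35h^2\log h\le\log n$. Then $\mathcal X_{n_h}\subset\mathcal X_n$ and $h\log h\ge c\sqrt{\log n\log\log n}$. ∎

## Appendix D. Proof of Theorem 3

We first construct a network of pure delays and show that similar outputs yield a small warp aligning the inputs. We then smooth the delays to obtain stability.

### D.1 The Nonlinearity

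Let $G$ be an isonormal Gaussian process on a separable Hilbert space, defined on a probability space $\Omega$. For $\Lambda\ge1$, define a map into the nonnegative functions of $L^2(\Omega)$ by
$$\kappa_\Lambda(z)=\|z\|\,e_z,\qquad e_z=\exp\big(\Lambda G(z/\|z\|)-\Lambda^2\big),$$
with $e_0=1$. Then $\mathbb Ee_z^2=1$. If $\vartheta$ is the angle between $z$ and $z'$,
$$\langle\kappa_\Lambda(z),\kappa_\Lambda(z')\rangle=\|z\|\|z'\|\,e^{-\Lambda^2(1-\cos\vartheta)}. \tag{8}$$
Thus $\kappa_\Lambda$ preserves norms and is positively homogeneous. It is $\Lambda$-Lipschitz, by (8) and $1-e^{-s}\le s$. Squares and square roots below are pointwise on $\Omega$.

**Lemma 6.** Let $z_1,\dots,z_M,z'_1,\dots,z'_M$ satisfy $\langle z_j,z'_l\rangle\ge0$. Put $F=(M^{-1}\sum_j\kappa_\Lambda(z_j)^2)^{1/2}$, and define $F'$ likewise. If $0<\eta<1$ and $Me^{-\Lambda^2\eta}\le\eta$, then
$$\langle F,F'\rangle\le\frac{\max_{j,l}\langle z_j,z'_l\rangle}{1-\eta}+\eta\|F\|\|F'\|.$$

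*Proof.* Let $\beta$ be the first term on the right. Call a pair of nonzero vectors close if its cosine is at least $1-\eta$, and call all other pairs far. Close pairs satisfy $\|z_j\|\|z'_l\|\le\beta$. Subadditivity of the square root gives
$$FF'\le\beta\Big(\frac1M\sum_je_{z_j}^2\Big)^{1/2}\Big(\frac1M\sum_le_{z'_l}^2\Big)^{1/2}+\frac1M\sum_{\text{far}}\kappa_\Lambda(z_j)\kappa_\Lambda(z'_l).$$
The first term has expectation at most $\beta$ by Cauchy–Schwarz. By (8) and $\sum_j\|z_j\|\le M\|F\|$, the second has expectation at most $Me^{-\Lambda^2\eta}\|F\|\|F'\|$. ∎

### D.2 A Network of Delays

Set
$$J=\lfloor L/2\rfloor-1,\qquad \eta=\frac{\delta^2}{200(J+1)},\qquad b=\Big\lceil\max\big(n^{1/(2J)},\,8/\eta^2\big)\Big\rceil,$$
$$\ell_i=b^{2i},\qquad R_i=b^{2i+3},\qquad \Lambda^2=\eta^{-1}\log(2R_{J+1}/\eta).$$
Let $F_0=(x_+,x_-)$ consist of the positive and negative parts of the input. Define
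$$Y_i(t)=R_i^{-1/2}\big(F_{i-1}(t-u)\big)_{u=0}^{R_i-1},\qquad Z_i(t)=\kappa_\Lambda(Y_i(t))\qquad(1\le i\le J+1),$$
$$F_i(t)=\Big(\frac1{\ell_i}\sum_{s=0}^{\ell_i-1}Z_i(t-s)^2\Big)^{1/2}\qquad(1\le i\le J),$$
$$\Psi(x)=\Big(\int Z_{J+1}(t)^2\,dt\Big)^{1/2}.$$
Every step preserves the norm, and all features are nonnegative. For inputs in $\mathcal X_n$, the features are constant on unit intervals, so we treat $t$ as an integer. Superscripts indicate the input.

**Lemma 7.** If $x,y\in\mathcal X_n$ and $d(x,y)\ge\delta$, then $\langle\Psi(x),\Psi(y)\rangle\le1-\delta^2/32$.

*Proof.* For $0\le i\le J$, partition time into *$i$-cells* of length $bR_i$. The *plateau* of a cell omits length $R_i$ at each end, and its *core* omits $4R_i$ at each end. By averaging over integer offsets, choose the partition so that $F_i^x$ has energy at most $8/b\le\eta^2$ outside the cores.

An *$i$-alignment* consists of a family of $i$-cells $I$, integers $a_I$, and a warp $\varphi$ with $|\varphi'-1|\le1/b$, such that $\varphi(t)=t+a_I$ on the plateau of each $I$ in the family. Its score is
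$$\sum_I\ \sum_{t\in\operatorname{core}(I)}\langle F_i^x(t),F_i^y(t+a_I)\rangle.$$
Let $s_i$ be the supremum of these scores. Injectivity of $\varphi$ gives $s_i\le1$.

*Refining an alignment.* Fix an $i$-alignment with $i\ge1$. For each $(i-1)$-cell $K$ contained in the plateau of one of its cells $I$, put
$$\beta_K=\max_{\xi\in\mathbb Z,\ |\xi|<\ell_i}\ \sum_{v\in K}\langle F_{i-1}^x(v),F_{i-1}^y(v+a_I+\xi)\rangle,$$
and let $\xi_K$ attain the maximum. For $t\in\operatorname{core}(I)$ and $0\le s,s'<\ell_i$, nonnegativity gives
$$\langle Y_i^x(t-s),Y_i^y(t+a_I-s')\rangle\le\frac1{R_i}\sum_{K\text{ meeting }(t-R_i-\ell_i,\,t]}\beta_K.$$
All cells meeting this interval lie in the plateau of $I$. Each $K$ is counted for at most $R_i+\ell_i+bR_{i-1}\le(1+\eta)R_i$ values of $t$. By Lemma 6 and Cauchy–Schwarz, the score is at most
$$\frac{1+\eta}{1-\eta}\sum_K\beta_K+\eta. \tag{9}$$

On each $K$, add to $\varphi$ a trapezoid of height $\xi_K$ with ramps of length $R_{i-1}$. Its slope has magnitude at most $\ell_i/R_{i-1}=1/b$, and previously $\varphi'=1$ on $K$. The result is an $(i-1)$-alignment.

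The intervals $K+a_I$ are disjoint, and each $|\xi_K|$ is less than half their length. Hence the intervals $K+a_I+\xi_K$ cover any point at most twice. By Cauchy–Schwarz, the points outside the cores contribute at most $\sqrt2\,\eta$ to $\sum_K\beta_K$. Thus $\sum_K\beta_K\le s_{i-1}+2\eta$, and (9) yields
$$s_i\le s_{i-1}+6\eta. \tag{10}$$

*The top level.* Since $n\le b^{2J}$, the signal $F_J$ is supported in $[0,2R_J)$. Hence $Y_{J+1}$ is supported in $[0,T)$, where $T=R_{J+1}+2R_J\le(1+\eta)R_{J+1}$. Lemma 6 with $M=T$ gives
$$\langle\Psi(x),\Psi(y)\rangle\le\frac{1+\eta}{1-\eta}\max_{a\in\mathbb Z}\sum_t\langle F_J^x(t),F_J^y(t+a)\rangle+\eta\le s_J+6\eta. \tag{11}$$
The last step holds because a translation, with the family of all cells, is a $J$-alignment, and restricting to the cores loses at most $\eta$.

*The bottom level.* The score of a 0-alignment is at most $\langle F_0^x,U_\varphi F_0^y\rangle$. Its warp has size at most $2/b\le\delta/2$, so
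$$\delta^2/4\le\|x-U_\varphi y\|^2\le2\|F_0^x-U_\varphi F_0^y\|^2=4\big(1-\langle F_0^x,U_\varphi F_0^y\rangle\big).$$
Thus $s_0\le1-\delta^2/16$. The lemma follows from (10), (11) and $6(J+1)\eta\le\delta^2/32$. ∎

### D.3 Smoothing and Stability

Replace $\kappa_\Lambda$ by $\kappa_\Lambda/\Lambda$. By homogeneity, the output becomes $\Psi/D$ with $D=\Lambda^{J+1}$. After the initial sign split there are $2J+1$ layers. Each is an isometric bank of delays followed by a positively homogeneous 1-Lipschitz map, either $\kappa_\Lambda/\Lambda$ or a pointwise Euclidean norm.

Let
$$\varepsilon=\frac{\eta}{(4J+2)D},\qquad \Delta_i=\varepsilon^2\ell_{i-1},\qquad C_0=b^5/\varepsilon^2.$$
In the banks that produce $Y_i$ and $F_i$, convolve each delay with the triangular probability density on $[0,2\Delta_i]$. Denote the new output by $\Psi'/D$.

*The change is small.* Let $x\in\mathcal X_n$. The function $F_{i-1}^2$ is an average of $\ell_{i-1}$ consecutive translates of a nonnegative step function of total mass 1. Using $(u-v)^2\le|u^2-v^2|$ for $u,v\ge0$, we get
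$$\|F_{i-1}(\cdot+s)-F_{i-1}\|^2\le2|s|/\ell_{i-1}.$$
Time-invariant nonexpansive maps preserve this bound. It therefore holds for the inputs of the banks of stage $i$ in the unsmoothed network, and smoothing changes each of these inputs by at most $2\varepsilon$. The errors add through the nonexpansive layers. Hence
$$\|\Psi'(x)-\Psi(x)\|\le\eta,\qquad\|\Psi'(x)\|\le1. \tag{12}$$

*The filters are integral Lipschitz.* Each scalar filter is a triangle $k$ on $[u,u+2\Delta]$, with $0\le u\le C_0\Delta$. Its response is $\tilde k(\omega)=e^{-\mathrm i\omega(u+\Delta)}\operatorname{sinc}^2(\omega\Delta/2)$, where $\operatorname{sinc}s=(\sin s)/s$. Differentiation gives $|\omega\tilde k'(\omega)|\le8C_0$.

*The filters almost commute with warps.* Let $\mathbf K$ be convolution with $k$. The operator $U_\varphi\mathbf KU_\varphi^{-1}-\mathbf K$ has kernel
$$\sqrt{\varphi'(t)\varphi'(s)}\,k(\varphi(t)-\varphi(s))-k(t-s).$$
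Suppose $|\varphi|\le1/(12C_0)$. Wherever either term is nonzero, $|t-s|\le6C_0\Delta$, and the two arguments of $k$ differ by at most $12C_0|\varphi|\Delta\le\Delta$. The triangle has height $1/\Delta$ and slope $1/\Delta^2$. The kernel is therefore bounded by $14C_0|\varphi|/\Delta$ and supported where $t-s\in[u-\Delta,u+3\Delta]$. Young's inequality gives
$$\|U_\varphi\mathbf K-\mathbf KU_\varphi\|\le56C_0|\varphi|.$$
For larger warps, this follows from the trivial bound 2.

Both filter estimates pass to the normalized banks. Set $C=56C_0$. The nonlinearities commute with $U_\varphi$ by homogeneity, and the final integral is invariant under $U_\varphi$. Adding the errors over the layers gives, for every $x\in L^2$,
$$\|\Psi'(U_\varphi x)-\Psi'(x)\|/D\le LC|\varphi|\,\|x\|. \tag{13}$$

### D.4 Graph Symmetries

Let $\Lambda_*^2=\eta^{-1}\log(|\Gamma|/\eta)$, and define
$$\Theta(x)=\Big(\frac1{|\Gamma|}\sum_{\mathbf P\in\Gamma}\kappa_{\Lambda_*}\big(\Psi'(\mathbf Px)\big)^2\Big)^{1/2},\qquad\Phi=\frac{\Theta}{D\Lambda_*}.$$
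This is a network with $2J+2\le L$ layers, which we pad with an identity layer if necessary. Its first bank is $x\mapsto|\Gamma|^{-1/2}(\mathbf Px)_{\mathbf P}$. The copies are processed separately, and the final integral and the pooling over $\Gamma$ form the readout. The map $\Phi$ is nonexpansive and $\Gamma$-invariant, so $\Phi/(LC)$ is stable by (13).

Suppose $x,y\in\mathcal X_n$ and $d(x,y)\ge\delta$. Lemma 7 applies to every pair $\mathbf Px,\mathbf P'y$. With (12) and Lemma 6, it gives
$$\langle\Theta(x),\Theta(y)\rangle\le\frac{1-\delta^2/32+2\eta}{1-\eta}+\eta\le1-\delta^2/32+5\eta.$$
Both vectors have norm at least $1-\eta$. Since $\eta\le\delta^2/400$,
$$\|\Theta(x)-\Theta(y)\|^2\ge\delta^2/16-14\eta\ge\delta^2/64.$$
The margin of $\Phi/(LC)$ is therefore at least $\delta/(8D\Lambda_*LC)$.

Finally, $L/5\le J\le\log n$. It follows that
$$D\le(\log n)^{AL},\qquad C\le n^{13/L}(\log n)^{AL},\qquad\Lambda_*\le(\log n)^A\sqrt{\log(e|\Gamma|)}.$$
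These bounds prove the theorem. ∎

## Appendix E. Proof of Proposition 1

We use the following theorem of Gallager (1963). There is $\alpha>0$ such that, for infinitely many $M$, some binary $(M/2)\times M$ matrix $\mathbf B$ has three ones per column, six per row, and no nonzero null vector over $\mathbb F_2$ of weight below $\alpha M$. Let $\mathcal C$ be its row space.

Consider the $M$ equations $c=\mathbf B^Tu$ over $\mathbb F_2$. Create two nodes for each variable $u_j$ or $c_i$, one for each value. For each equation, create a node for each of its eight satisfying assignments, and join it to the four value nodes that it selects. Give the nodes of each variable or equation a common self-loop weight that is used nowhere else.

The graph has $N=11M$ nodes and bounded degree. An automorphism preserves these classes of nodes and is determined by the variables whose values it swaps. A pattern of swaps extends to an automorphism exactly when it solves the equations. Thus $|\Gamma|=2^{M/2}$, and $\Gamma$ acts on the variables $c$ by adding elements of $\mathcal C$.

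For $z\in\mathbb F_2^M$, let $x_z\in\mathcal X_1$ have value $(-1)^{z_i+v}/\sqrt{2M}$ at the node "$c_i=v$", and zero on all other nodes. The binary entropy of $1/16$ is less than $1/2$, so Hamming balls of radius $M/16$ around $\mathcal C$ do not cover $\mathbb F_2^M$. Fix an uncovered vector $a$. For all $z$, $\mathbf P$ and $\varphi$,
$$\langle x_z,\mathbf PU_\varphi x_{z+a}\rangle\le7/8,$$
and hence $d(x_z,x_{z+a})\ge1/2$.

For stable $\Phi$, the function $f(z)=\Phi(x_z)$ is invariant under $\mathcal C$. Its nonconstant Walsh coefficients are supported on null vectors of $\mathbf B$, so they have degree at least $\alpha M$. Therefore
$$4\alpha M\operatorname{Var}f\le\sum_{i=1}^M\mathbb E\|f(z+e_i)-f(z)\|^2\le\sum_{i=1}^M\frac4M=4.$$
It follows that $\mathbb E\|f(z+a)-f(z)\|^2\le4\operatorname{Var}f\le4/(\alpha M)$. Some far pair in $\mathcal X_1\subset\mathcal X_n$ thus has feature distance at most $A/\sqrt N$. ∎
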